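\documentclass[10pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\proc}[1]{\bigskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\bigskip}

\begin{document}
\title{Reducing approximate Euclidean $\ell$-center clustering to
$\mathrm{poly}(\ell)$ points in $O(\log \ell)$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We show that Euclidean $\ell$-center clustering with unrestricted centers
can be reduced, at a small loss, to an instance whose size and dimension
depend only on $\ell$. For fixed $\epsilon,\eta>0$, we select
$\mathrm{poly}(\ell)$ of the $n$ input points in $\mathbb{R}^d$. Every cover
of the selected points by $\ell$ balls of radius $\rho$ can be turned into a
cover of the whole input by $(1+\eta)\ell$ balls of radius
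$(1+\epsilon)\rho$. It can also be turned into a cover by $\ell$ balls of
radius $(2/\sqrt e+\epsilon)\rho$, where $2/\sqrt e<1.2131$. The degree of
the polynomial is a large function of $\epsilon$ and $\eta$. It follows that
any algorithm for the problem can be run on $\mathrm{poly}(\ell)$ points in
dimension $O(\log\ell)$ with these losses. The reduction takes deterministic
time $nd\cdot\mathrm{poly}(\ell)$ or randomized time
$\tilde O(nd+d\cdot\mathrm{poly}(\ell))$. It handles $z$ outliers, with
$\ell+z$ in place of $\ell$ in the size and time bounds. Finally, we prove
that one of the two losses is unavoidable. With $\ell$ centers and a factor
of $1+10^{-5}$, a subset may need $2^{\Omega(\ell)}$ points, and no
polynomial compression exists unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{abstract}

\begin{keywords}
Euclidean space, $\ell$-center clustering, outliers, dimension reduction,
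approximate kernel, coreset
\end{keywords}

\section{Introduction}

In the Euclidean $\ell$-center clustering problem, $n$ points in
$\mathbb{R}^d$ are to be covered by $\ell$ balls whose common radius is as
small as possible. Gonzalez' algorithm finds a $2$-approximation in
$O(nd\ell)$ time \cite{Gon85}. An approximation within $1.82$ is NP-hard
already in the plane \cite{FG88}.

Kowaluk, Lingas and Persson \cite{KLP25} gave a general method for speeding
up algorithms for this problem when $d$ is large. They project the input to
dimension $O(\epsilon^{-2}\log n)$ and run there any algorithm that chooses
its centers among the input points. They close by discussing targets of
sublogarithmic dimension. Such a target was obtained by Jiang, Krauthgamer
and Sapir \cite{JKS24}, whose random linear map to dimension
$O(\log n/\alpha^2+\log\ell)$ loses a factor of $O(\alpha)$. For a constant
loss, this dimension is still of order $\log n$. For $\ell$-means and
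$\ell$-median, by contrast, dimension $O(\log \ell)$ suffices for any fixed
loss $1+\epsilon$ \cite{MMR19}.

The dependence on $n$ would disappear if one could first replace the input
by $\mathrm{poly}(\ell)$ points. With a loss of $1+\epsilon$, the known
subsets have size $\ell\,(1/\epsilon)^{O(d)}$ \cite{AP02} or
$\ell^{O(\ell/\epsilon)}$. The latter bound comes from collecting the points
met by the algorithm of B\u{a}doiu, Har-Peled and Indyk
\cite{BHI02,BC03}. Much smaller subsets are known when the loss is $2$ or
more \cite{Gon85,FJLNP25}.

There is a simple obstacle at $\sqrt2$. Let the input consist of orthonormal
vectors $e_1,\dots,e_n$, and omit $e_i$. The center $-e_i$ is at distance
$\sqrt2$ from the remaining points and at distance $2$ from $e_i$. Thus a
subset that preserves the cost of \emph{every} solution within a factor
below $\sqrt2$ must contain all points, even for $\ell=1$ (compare
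\cite{AS15}).

\subsection{Our contributions}

We get past this obstacle by repairing the solution found for the subset, as
is allowed in approximate kernelization \cite{LPRS17}. Theorem~\ref{theo:
kernel} gives a subset of $\mathrm{poly}(\ell)$ points for which the repair
loses
\begin{itemize}
\item a factor of $2/\sqrt e+\epsilon$ in the radius and no centers, or
\item a factor of $1+\epsilon$ in the radius and $\eta\ell$ additional
centers.
\end{itemize}
Here $\epsilon,\eta>0$ are arbitrary constants, and the degree of the
polynomial is $2^{O(\epsilon^{-10}/\eta)}$. To our knowledge, no subsets of
size polynomial in $\ell$ and independent of $n$ and $d$ were known with
either guarantee.

Theorem~\ref{theo: dim} derives a general reduction to dimension
$O(\log\ell)$ with the same losses. It applies to any algorithm, wherever
that algorithm places its centers. Unlike the maps in \cite{KLP25,JKS24},
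the reduction depends on the data. Both theorems extend to $z$ outliers with
$\ell+z$ in place of $\ell$ in the size and time bounds, and neither
increases the number of outliers.

Theorems~\ref{theo: subset} and~\ref{theo: compress} show that a loss of
$1+\epsilon$ is impossible without additional centers when $\epsilon$ is a
small constant. For subsets, this holds unconditionally, and a subset of
polynomial size needs $\Omega(\ell/\log\ell)$ additional centers. For
arbitrary polynomial-time compressions, it holds unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Table~1 compares the results.

\begin{table}[t]
\begin{center}
\begin{tabular}{||c|c|c|c|c||}\hline\hline
loss in radius & centers & points kept & dimension & reference\\ \hline\hline
$1+\epsilon$ & $\ell$ & $n$ & $O(\log n)$ & \cite{KLP25}\\ \hline
$O(\alpha)$ & $\ell$ & $n$ & $O(\log n/\alpha^2+\log\ell)$ & \cite{JKS24}\\ \hline
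$1+\epsilon$ & $\ell$ & $\ell\,2^{O(d)}$ & $d$ & \cite{AP02}\\ \hline
$1+\epsilon$ & $\ell$ & $\ell^{O(\ell)}$ & $d$ & \cite{BHI02,BC03}\\ \hline\hline
$2/\sqrt e+\epsilon$ & $\ell$ & $\mathrm{poly}(\ell)$ & $O(\log\ell)$ & this paper\\ \hline
$1+\epsilon$ & $(1+\eta)\ell$ & $\mathrm{poly}(\ell)$ & $O(\log\ell)$ & this paper\\ \hline
$1+10^{-5}$ & $\ell$ & $2^{\Omega(\ell)}$ needed & any & this paper\\ \hline\hline
\end{tabular}
\vskip 0.3cm
\caption{Reductions for Euclidean $\ell$-center clustering, for fixed
$\epsilon,\eta>0$. The last row is a lower bound for subsets of the input.}
\end{center}
\end{table}

\subsection{Techniques}

We describe each point by a nearby \emph{core} and a residual vector. A core
is represented in the subset by many points whose residuals are almost
pairwise non-acute. Any ball that holds enough of these points is close to
the core. This is a geometric form of the sunflower rule for kernels of
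hitting set problems \cite{FG06}. The cores are found by an energy increment
argument in the style of \cite{FK99}.

A center can still miss an omitted point by moving against its residual. We
therefore replace the center by its projection on the convex hull of the
cores that it serves. The projection covers every point whose residual is
uncorrelated with the directions to other cores. The remaining points receive
new cores, which may in turn be correlated with further residuals, so the
process need not stop soon.

The main observation is that it does not have to stop. Each point changes
its core only a constant number of times, and each projection moves
substantially only a constant number of times. Hence, among constantly many
rounds there is a window in which every point is covered at least once and
almost no center moves. The choice of the window resembles the shifting
technique \cite{HM85}. If no additional centers are allowed, we merge the
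successive balls of each center. These balls satisfy the inequality on which
Chan and Pathak based their bound of $1.22$ for streaming enclosing balls
\cite{CP14}.

Our lower bounds encode clauses by points. They use a selection tree of the
kind that Kratsch and Wahlstr\"om used for Min Ones problems \cite{KW10}.

\subsection{Paper organization}

Section~2 collects notation and known facts. Section~3 constructs the subset,
and Section~4 shows how to repair a solution. Section~5 derives the dimension
reduction. Section~6 proves the lower bounds. Section~7 contains final
remarks.

\section{Preliminaries}

We write $\|x\|$ for the Euclidean norm and $B(c,r)$ for the closed ball with
center $c$ and radius $r$. The radius of the smallest ball containing a set
$S$ is $\rad(S)$. The algorithms work on a real RAM. The notation $\tilde O$
hides factors polylogarithmic in $n$, and w.h.p.\ means with probability at
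least $1-1/n$.

An \emph{$(\ell,z)$-cover} of a finite set $P\subset\mathbb{R}^d$ is a family
of at most $\ell$ balls of a common radius whose union contains all but at
most $z$ points of $P$. The centers are arbitrary. Let $r^*$ be the least
radius of an $(\ell,z)$-cover of the input $P$. Throughout, $k=\ell+z$ and
$n=|P|>k$. The optimal radius for $k$ centers without outliers is at most
$r^*$.

\begin{fact}\label{fact: start}
A $2$-approximation for $k$-center clustering can be found in $O(ndk)$ time
\cite{Gon85}. An $O(1)$-approximation can be found w.h.p.\ in
$\tilde O(nd+k^2\sqrt n)$ time (Theorem~3 in \cite{KLP25}, which builds on
\cite{FJLNP25}).
\end{fact}

\begin{fact}\label{fact: jl}\cite{JL84,EIO02}
For $N$ points in $\mathbb{R}^d$ and fixed $\epsilon\in(0,1)$, one can
compute deterministically in $d\,N^{O(1)}$ time a map $f$ to dimension
$O(\epsilon^{-2}\log N)$ such that
$\|x-x'\|\le\|f(x)-f(x')\|\le(1+\epsilon)\|x-x'\|$ for all pairs of these
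points.
\end{fact}

\begin{fact}\label{fact: ann}\cite{HIM12,KOR00}
For fixed $\epsilon>0$, one can preprocess $N\le n^{O(1)}$ points of
$\mathbb{R}^d$ in randomized time $\tilde O(d\,N^{O(1)})$, with the exponent
depending on $\epsilon$, so that the following holds. For any fixed query, a
$(1+\epsilon)$-approximate nearest neighbor is returned in $\tilde O(d)$ time
with probability at least $1-n^{-c}$, where $c$ is any chosen constant.
\end{fact}

\begin{fact}\label{fact: meb}(see \cite{BC03,Cla10})
For a finite set $S$,
\[
\rad(S)^2=\max_p\ \frac12\sum_{x,x'\in S}p_xp_{x'}\|x-x'\|^2,
\]
where $p$ ranges over the probability distributions on $S$. For fixed
$\epsilon>0$, the following can be computed in $O(dN)$ time:
\begin{itemize}
\item a $(1+\epsilon)$-approximate smallest ball enclosing $N$ points or
balls;
\item a point in the convex hull $H$ of $N$ points whose squared distance to
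a given point exceeds the minimum over $H$ by at most
$\epsilon\cdot\mathrm{diam}(H)^2$.
\end{itemize}
\end{fact}

\begin{fact}\label{fact: or}\cite{FS11,BJK14}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time
algorithm maps $t$ given 3-CNF formulas, each of size at most $p$, to a
string of length $\mathrm{poly}(p+\log t)$ that determines whether at least
one of them is satisfiable.
\end{fact}

\section{Selecting polynomially many points}

Fix $\epsilon,\eta\in(0,1]$. We first use Fact~\ref{fact: start} to assign
every point of $P$ to one of $k$ \emph{initial centers}. In the randomized
version, the assignment is made by Fact~\ref{fact: ann}. We scale the input
so that the largest distance from a point to its initial center is $1$. Then
\begin{equation}\label{eq: scale}
r^*\ge 1/A
\end{equation}
for an absolute constant $A$. Choose $\gamma=\Theta(\epsilon^2)$ with a small
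enough constant and with $1/\gamma$ an integer. Set
\[
M=z+\ell/\gamma,\qquad T=\gamma^{-2},\qquad
W=\lceil(100\epsilon^{-2}+1)T/\eta\rceil,\qquad J=W(T+1).
\]

At any time, each point $x$ has a \emph{core} $y$ and a \emph{residual}
$v=x-y$ with $\|v\|\le1$. We use a subroutine $FIND(v,L)$, where $L$ is a
list of unit vectors. It either returns some $w\in L$ with
$\ip{v}{w}\ge\gamma$, or it answers NONE. The answer NONE is allowed only if
$\ip{v}{w}<2\gamma$ for all $w\in L$.

When $w$ is returned, the point makes a \emph{step}: its core becomes
$y+\gamma w$. Since
\[
\|v-\gamma w\|^2=\|v\|^2-2\gamma\ip{v}{w}+\gamma^2\le\|v\|^2-\gamma^2,
\]
\emph{every point makes at most $T$ steps in total}.

The following procedure attaches points to \emph{nodes}. A \emph{singleton
node} consists of one point, which is its own core. A \emph{full node}
consists of a core and a family of $M$ points.

\proc{{\bf procedure} $REFINE(X,y)$\par
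{\em Input}: A nonempty set $X\subseteq P$ of points with the common core
$y$.\par
{\em Output}: A node for every point of $X$.
\begin{enumerate}
\item Set the family $F$ and the list $L$ to be empty.
\item Scan the points $x\in X$ in nonincreasing order of $\|x-y\|$, stopping
if $|F|=M$. For each scanned point, call $FIND(x-y,L)$.
\begin{enumerate}
\item If $w$ is returned, put $x$ in the set $X_w$.
\item Otherwise add $x$ to $F$. If $x\ne y$, also add $(x-y)/\|x-y\|$ to $L$.
\end{enumerate}
\item If $|F|=M$, create a full node with core $y$ and family $F$. Attach all
unscanned points to it.
\item Attach each point of $F$ to its own new singleton node.
\item For each nonempty $X_w$, call $REFINE(X_w,y+\gamma w)$.
\end{enumerate}}

\proc{{\bf procedure} $KERNEL(P,\ell,z,\epsilon,\eta)$\par
{\em Input}: The set $P$, assigned to its initial centers.\par
{\em Output}: A subset $K\subseteq P$ and the list of all nodes created.
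\begin{enumerate}
\item For each initial center $y$ with a nonempty set $X$ of assigned points,
call $REFINE(X,y)$.
\item For $j=0,\dots,J-1$, perform the following \emph{round} $j$.
\begin{enumerate}
\item Let $Y_j$ be the set of all nodes created so far.
\item For each node in $Y_j$, with core $y$, let $L$ be the list of the
vectors $(y-y')/\|y-y'\|$, where $y'\neq y$ ranges over the cores of $Y_j$.
Call $FIND(x-y,L)$ for every point $x$ attached to the node. If the answer is
NONE, call $x$ \emph{stable in round $j$} and leave it attached.
\item Group the other points by their node and the returned vector $w$. For
each group $X$, with old core $y$, call $REFINE(X,y+\gamma w)$.
\end{enumerate}
\item Return the set $K$ of the points of all singleton nodes, together with
the list of nodes.
\end{enumerate}}

Every family is contained in $K$. A point attached to a singleton node has
residual $0$, so it is stable in all later rounds.

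\begin{lemma}\label{lem: struct}
The following statements hold.
\begin{enumerate}
\item[(i)] Every point is stable in at least one of any $T+1$ consecutive
rounds.
\item[(ii)] Let a full node have core $y$ and family $F$. Then
$\ip{x-y}{x'-y}<2\gamma$ for distinct $x,x'\in F$. Every point attached to
the node is at distance at most $\min_{x\in F}\|x-y\|$ from $y$.
\item[(iii)] If $x$ is stable in round $j$ with core $y$, then
$\ip{x-y}{y-y'}\le2\gamma\|y-y'\|$ for every core $y'$ of $Y_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point that is not stable makes a step, which gives (i). A point joins $F$
only after the answer NONE, and all residuals have norm at most $1$. This
gives the first part of (ii). The second part follows from the order of the
scan. Statement (iii) is the meaning of NONE in Step~2(b). \qed
\end{proof}

\begin{lemma}\label{lem: time}
$KERNEL$ creates at most $(2k)^C$ nodes, where
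$C=2^{O(\epsilon^{-10}/\eta)}$. For fixed $\epsilon$ and $\eta$, it runs in
deterministic time $\tilde O(nd\,k^{O(1)})$. It can also be implemented to
succeed w.h.p.\ in time $\tilde O(nd+d\,k^{O(1)})$. Both bounds include the
initial assignment.
\end{lemma}
\begin{proof}
The recursion tree of $REFINE$ has depth at most $T$ and degree at most $M$.
Each call creates at most $M+1$ nodes. Hence one top-level call creates at
most $S=M^{T+3}$ nodes. Thus $|Y_0|\le kS$ and
\[
|Y_{j+1}|\le|Y_j|+S|Y_j|^2\le2S|Y_j|^2 .
\]
By induction, $2S|Y_j|\le(2kS^2)^{2^j}$. Since $M\le k/\gamma$ and
$J=O(\epsilon^{-10}/\eta)$, the bound on the number of nodes follows.

Each point takes part in at most $T+1$ calls of $REFINE$ and in $J$ rounds.
Apart from sorting and forming the lists, the work therefore consists of
$O(n)$ calls of $FIND$ on lists of length at most $(2k)^C$. Scanning the
lists gives the deterministic bound.

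For the randomized bound we may assume $(2k)^C\le n$, since otherwise the
deterministic bound suffices. Store the vectors $(w,0)$, $w\in L$, by
Fact~\ref{fact: ann}, and query with $(v,\sqrt{1-\|v\|^2})$. The squared
distance between these two vectors is $2-2\ip{v}{w}$. If some $w$ has
$\ip{v}{w}\ge2\gamma$, then a $(1+\gamma/4)$-approximate nearest neighbor
$w'$ has $\ip{v}{w'}\ge\gamma$. So we test the returned vector exactly and
answer NONE if the test fails.

We build a new structure, with fresh random bits, whenever a list is created
or extended. This happens $k^{O(1)}$ times. When a structure is built, the at
most $n$ vectors that may be submitted to it are already determined, so a
union bound applies. Finally, the initial assignment fits in the bound
because $k^2\sqrt n\le n+k^4$. \qed
\end{proof}

\section{Repairing a solution}

Let $B(c_1,\rho),\dots,B(c_\ell,\rho)$ be any $(\ell,z)$-cover of $K$. Let
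$Z\subseteq K$ be the set of its at most $z$ uncovered points. We assume for
now that
\begin{equation}\label{eq: rho}
\rho\ge 1/(4A).
\end{equation}
The proof of Theorem~\ref{theo: kernel} shows that this always holds.

We give each node an \emph{owner} $i\in\{1,\dots,\ell\}$. The owner of a
singleton node is the index of a ball containing its point. The singleton
nodes of $Z$ have no owner. The family of a full node has at least
$\ell/\gamma$ covered points, so some ball contains at least $1/\gamma$ of
them. The index of such a ball is the owner.

For a full node with core $y$ and family $F$, let $a=\min_{x\in F}\|x-y\|$.
For a singleton node, let $a=0$. Put
\[
\rho_1^2=\rho^2+2\sqrt{3\gamma}\,(\rho+1),\qquad
\rho_2^2=\rho_1^2+8\gamma\rho_1 .
\]
By (\ref{eq: rho}) and the choice of $\gamma$, we have
$\rho_2\le(1+\epsilon/10)\rho$.

\begin{lemma}\label{lem: owner}
A node with core $y$ and owner $i$ satisfies $\|y-c_i\|^2+a^2\le\rho_1^2$.
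\end{lemma}
\begin{proof}
This is clear for a singleton node. For a full node, take $q=1/\gamma$ points
of its family in $B(c_i,\rho)$. Let $v_1,\dots,v_q$ be their differences from
$y$, and let $\bar v$ be the average of these vectors. By
Lemma~\ref{lem: struct}(ii), $\|\bar v\|^2\le1/q+2\gamma=3\gamma$. Averaging
the inequalities $\|y+v_s-c_i\|^2\le\rho^2$ gives
\[
\|y-c_i\|^2+a^2\le\rho^2+2\|\bar v\|\,\|y-c_i\| .
\]
It remains to note that $\|y-c_i\|\le\rho+1$. \qed
\end{proof}

Let $H_{ij}$ be the convex hull of the cores of the nodes in $Y_j$ with owner
$i$. These sets grow with $j$. Whenever $H_{ij}$ is nonempty, let $c_{ij}$ be
its point nearest to $c_i$, and define
\[
t_{ij}=\rho_2^2-\|c_i-c_{ij}\|^2,\qquad B_{ij}=B(c_{ij},\sqrt{t_{ij}}).
\]
By Lemma~\ref{lem: owner}, $0\le t_{ij}\le\rho_2^2$. Since $c_{ij}$ is a
projection on a convex set,
\begin{equation}\label{eq: proj}
\|h-c_{ij}\|^2\le\|h-c_i\|^2-\|c_i-c_{ij}\|^2\qquad\text{for all }h\in H_{ij}.
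\end{equation}

\begin{lemma}\label{lem: cover}
The balls $B_{ij}$ have the following properties.
\begin{enumerate}
\item[(i)] If $j<j'$ and $H_{ij}\neq\emptyset$, then
$\|c_{ij}-c_{ij'}\|^2\le t_{ij'}-t_{ij}$.
\item[(ii)] For any $T+1$ consecutive rounds, the balls $B_{ij}$ with $j$
among these rounds cover $P\setminus Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply (\ref{eq: proj}) in round $j'$ with $h=c_{ij}$.

For (ii), let $x\in P\setminus Z$. By Lemma~\ref{lem: struct}(i), $x$ is
stable in one of the rounds, say $j$. Let its node in that round have core
$y$ and owner $i$, and put $v=x-y$. The point $c_{ij}$ is a convex
combination of cores $y'$ of $Y_j$ with owner $i$. Each of them satisfies
$\|y-y'\|\le2\rho_1$ by Lemma~\ref{lem: owner}. So
Lemma~\ref{lem: struct}(iii) gives $\ip{v}{y-c_{ij}}\le4\gamma\rho_1$. Using
$\|v\|\le a$, inequality (\ref{eq: proj}) and Lemma~\ref{lem: owner}, we get
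\begin{align*}
\|x-c_{ij}\|^2&=\|v\|^2+\|y-c_{ij}\|^2+2\ip{v}{y-c_{ij}}\\
&\le a^2+\|y-c_i\|^2-\|c_i-c_{ij}\|^2+8\gamma\rho_1\ \le\ t_{ij}.
\end{align*}
Thus $x\in B_{ij}$. \qed
\end{proof}

Split the $J$ rounds into $W$ \emph{windows} of $T+1$ consecutive rounds. By
Lemma~\ref{lem: cover}(ii), the balls of any single window cover
$P\setminus Z$. We now reduce their number, first by choosing the window.

\begin{lemma}\label{lem: window}
There is a window in which, for all but at most $\eta\ell/T$ indices $i$, the
balls $B_{ij}$ of the window lie in one ball of radius
$(1+\epsilon/10)\rho_2$.
\end{lemma}
\begin{proof}
Call a window with first round $j_0$ and last round $j_1$ \emph{bad for $i$}
in either of two cases:
\begin{itemize}
\item $H_{ij_0}=\emptyset$ and $H_{ij_1}\neq\emptyset$;
\item $H_{ij_0}\neq\emptyset$ and $t_{ij_1}-t_{ij_0}>(\epsilon\rho_2/10)^2$.
\end{itemize}
The first case occurs at most once for each $i$. The second occurs at most
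$100\epsilon^{-2}$ times, because $t_{ij}$ is nondecreasing in $j$ and lies
in $[0,\rho_2^2]$. Hence some window is bad for at most
$(100\epsilon^{-2}+1)\ell/W\le\eta\ell/T$ indices.

Suppose that this window is not bad for $i$. Then either $i$ has no balls in
it, or by Lemma~\ref{lem: cover}(i) all its centers $c_{ij}$ in the window
are within $\epsilon\rho_2/10$ of $c_{ij_1}$. \qed
\end{proof}

The next lemma merges the balls of an arbitrary index. Its hypothesis is the
one studied by Chan and Pathak \cite{CP14}. We give a direct proof of the
constant that we use.

\begin{lemma}\label{lem: merge}
Let $p_1,\dots,p_m\in\mathbb{R}^d$ and $t_1,\dots,t_m\in[0,1]$ satisfy
$\|p_j-p_{j'}\|^2\le|t_j-t_{j'}|$ for all $j,j'$. Then the balls
$B(p_j,\sqrt{t_j})$ lie in one ball of radius $R=2/\sqrt e$.
\end{lemma}
\begin{proof}
Let $c$ minimize
$\Phi(c)=\max_j\big(\|c-p_j\|^2-(R-\sqrt{t_j})^2\big)$. Since $R>1$, it
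suffices to show that $\Phi(c)\le0$. At the minimum, $c=\sum_j\pi_jp_j$ for a
distribution $\pi$ supported on the indices attaining the maximum. Let
$t,t'$ be independent random variables equal to $t_j$ with probability
$\pi_j$. Then
\[
\Phi(c)=\frac12\sum_{j,j'}\pi_j\pi_{j'}\|p_j-p_{j'}\|^2-\mathrm{E}(R-\sqrt t)^2
\le\frac12\mathrm{E}|t-t'|-\mathrm{E}(R-\sqrt t)^2 .
\]
Put $G(s)=\Pr[t>s]$. We have
\[
\frac12\mathrm{E}|t-t'|=\int_0^1G(1-G)\,ds,\qquad
\mathrm{E}(R-\sqrt t)^2=R^2+\int_0^1\Big(1-\frac R{\sqrt s}\Big)G\,ds .
\]
Therefore $\Phi(c)\le\int_0^1(RG/\sqrt s-G^2)\,ds-R^2$. As $0\le G\le1$, the
integrand is at most $R/\sqrt s-1$ for $s\le R^2/4$. It is at most
$R^2/(4s)$ for all $s$. Hence
\[
\Phi(c)\le\frac34R^2+\frac{R^2}4\ln\frac4{R^2}-R^2=0 ,
\]
because $R^2=4/e$. \qed
\end{proof}

\begin{theorem}\label{theo: kernel}
Fix $\epsilon,\eta\in(0,1]$. There is a constant
$C=2^{O(\epsilon^{-10}/\eta)}$ with the following property. Given $n$ points
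$P\subset\mathbb{R}^d$ and integers $\ell\ge1$, $z\ge0$ with $k=\ell+z<n$,
one can compute $K\subseteq P$ with $|K|\le(2k)^C$ such that every
$(\ell,z)$-cover of $K$ of radius $\rho$ can be turned into each of
\begin{enumerate}
\item[(a)] an $(\ell,z)$-cover of $P$ of radius at most
$(2/\sqrt e+\epsilon)\rho$;
\item[(b)] an $(\lfloor(1+\eta)\ell\rfloor,z)$-cover of $P$ of radius at most
$(1+\epsilon)\rho$.
\end{enumerate}
The set $K$ is computed in deterministic time $\tilde O(nd\,k^{O(1)})$, or
w.h.p.\ in time $\tilde O(nd+d\,k^{O(1)})$. The conversion takes
$O(d\,k^{O(1)})$ time and uses only the data stored with $K$. The hidden
constants and exponents depend on $\epsilon$ and $\eta$.
\end{theorem}
\begin{proof}
The size and the construction time are given by Lemma~\ref{lem: time}.
Assume (\ref{eq: rho}) first.

For (a), take any window. By Lemmas~\ref{lem: cover}(i) and~\ref{lem: merge},
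the balls of each index $i$ lie in one ball of radius $(2/\sqrt e)\rho_2$.
These at most $\ell$ balls cover $P\setminus Z$ by
Lemma~\ref{lem: cover}(ii).

For (b), take the window from Lemma~\ref{lem: window}. Keep the at most $T+1$
balls of each exceptional index, and use a single ball for each other index.
This gives at most $\ell+\eta\ell$ balls of radius at most
$(1+\epsilon/10)^2\rho$.

Suppose next that $K$ had a cover of radius below $1/(4A)$. We could enlarge
its radius to $1/(4A)$ and apply (a). The result would be an
$(\ell,z)$-cover of $P$ of radius below $1/A$, contradicting
(\ref{eq: scale}). So (\ref{eq: rho}) always holds.

It remains to compute the balls. Each $H_{ij}$ has diameter at most
$2\rho_1$. By Fact~\ref{fact: meb}, we can find $\hat c\in H_{ij}$ with
$\|\hat c-c_i\|^2\le\|c_{ij}-c_i\|^2+\gamma\rho^2$. Inequality
(\ref{eq: proj}) gives $\|\hat c-c_{ij}\|\le\sqrt\gamma\rho$, and we also
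know $t_{ij}$ to within $\gamma\rho^2$. We thus obtain a ball that contains
$B_{ij}$ and lies within distance $3\sqrt\gamma\rho$ of it.

For every window and index, we enclose these computed balls in a
$(1+\gamma)$-approximately smallest ball. For (a), we output the enclosing
balls of the first window. For (b), we treat an index as exceptional if its
enclosing ball has radius above $(1+\epsilon)\rho$, and we choose the window
with the fewest exceptional indices. The additional errors are
$O(\sqrt\gamma)\rho$, so they fit within the stated bounds. \qed
\end{proof}

Taking $z=0$ gives a Helly-type statement that does not involve the
dimension.

\begin{corollary}
Let $\epsilon,\eta,C$ be as in Theorem~\ref{theo: kernel}, and let $P$ be a
finite set in a Euclidean space. Suppose that every subset of at most
$(2\ell)^C$ points of $P$ can be covered by $\ell$ unit balls. Then $P$ can
be covered by $\ell$ balls of radius $2/\sqrt e+\epsilon$. It can also be
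covered by at most $(1+\eta)\ell$ balls of radius $1+\epsilon$.
\end{corollary}

\section{Dimension reduction independent of the number of points}

We now obtain a counterpart of the general method of \cite{KLP25} in which
neither the size nor the dimension of the reduced instance depends on $n$.

\proc{{\bf procedure} $LOWDIMCENTER(P,\ell,z,\epsilon,\eta,SR)$\par
{\em Input}: An instance $P,\ell,z$, accuracy parameters $\epsilon,\eta$, and
a subroutine $SR$ for Euclidean $\ell$-center clustering with $z$
outliers.\par
{\em Output}: Two covers of $P$.
\begin{enumerate}
\item Set $\epsilon'=\epsilon/10$, and compute $K$ by
$KERNEL(P,\ell,z,\epsilon',\eta)$.
\item Compute the map $f$ of Fact~\ref{fact: jl} for $K$ and $\epsilon'$.
\item Run $SR$ on $f(K)$. Partition the covered points into clusters
$f(K_1),\dots,f(K_\ell)$ according to the returned balls.
\item Compute a $(1+\epsilon')$-approximately smallest ball around each
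nonempty $K_i$.
\item Convert these balls as in Theorem~\ref{theo: kernel}(a) and (b).
\end{enumerate}}

\begin{theorem}\label{theo: dim}
Fix $\epsilon,\eta\in(0,1]$, and let $SR$ be an $\alpha$-approximation
algorithm for Euclidean $\ell$-center clustering with $z$ outliers. Put
$k=\ell+z$. Then $LOWDIMCENTER$ calls $SR$ once, on $(2k)^{O(1)}$ points in
dimension $O(\log 2k)$. It returns
\begin{itemize}
\item an $(\ell,z)$-cover of $P$ of radius at most
$(2/\sqrt e+\epsilon)\alpha r^*$, and
\item an $(\lfloor(1+\eta)\ell\rfloor,z)$-cover of $P$ of radius at most
$(1+\epsilon)\alpha r^*$.
\end{itemize}
Apart from the call of $SR$, it takes deterministic time
$\tilde O(nd\,k^{O(1)})$, or it succeeds w.h.p.\ in time
$\tilde O(nd+d\,k^{O(1)})$. The hidden constants and exponents depend on
$\epsilon$ and $\eta$.
\end{theorem}
\begin{proof}
The formula in Fact~\ref{fact: meb} expresses $\rad(S)$ monotonically in the
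pairwise distances. Hence, for every $S\subseteq K$,
\[
\rad(S)\le\rad(f(S))\le(1+\epsilon')\rad(S).
\]
As $K\subseteq P$, the set $f(K)$ has an $(\ell,z)$-cover of radius at most
$(1+\epsilon')r^*$. Step~4 therefore yields an $(\ell,z)$-cover of $K$ of
radius at most $(1+\epsilon')^2\alpha r^*$. Now apply
Theorem~\ref{theo: kernel} and use
\[
(1+\epsilon')^3\le1+\epsilon,\qquad
(1+\epsilon')^2(2/\sqrt e+\epsilon')\le2/\sqrt e+\epsilon .
\]
The bounds on size, dimension and time follow from
Theorem~\ref{theo: kernel} and Facts~\ref{fact: jl} and~\ref{fact: meb}. \qed
\end{proof}

In particular, there is a constant $c>0$, depending on $\epsilon$ and $\eta$,
such that the randomized reduction takes time nearly linear in the input size
whenever $k\le n^c$.

\section{Lower bounds}

In this section $z=0$. A \emph{clause system} has variables $1,\dots,\ell$.
Each variable $i$ has a finite set of labels, and an assignment gives it at
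most one of them. A literal is $[i=u]$ or its negation $[i\ne u]$. A clause
is a disjunction of at most four literals on distinct variables. Let
$\lambda=1/50$ and $\beta=\sqrt{1+\lambda^2/10}$, so that
$\beta>1+1.9\cdot10^{-5}$.

\begin{lemma}\label{lem: encode}
For a clause system with $\ell$ variables, one can construct in polynomial
time a set of \emph{anchor} points, independent of the clauses, and one point
for each clause, such that the following hold.
\begin{enumerate}
\item[(i)] If a set of clauses is satisfiable, then its points and the
anchors can be covered by $\ell$ unit balls.
\item[(ii)] If all the points can be covered by $\ell$ balls of radius
$\beta$, then the system is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Use an orthonormal basis consisting of vectors $g_0$, $f_i$, $g_i$ and
$e_{i,u}$, where $i$ is a variable and $u$ is a label of $i$. Put $D=21/20$,
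$h=1/5$, $Q=\sqrt{1-\lambda^2}$ and $y_i=Df_i$. The anchors of $i$ are the
points $y_i\pm Qb$, where $b$ ranges over all basis vectors except the
vectors $e_{i,u}$ of the variable $i$. The point of a clause is
\[
x=\sum_{[i=u]}\Big(\Big(\frac D4-\frac{\lambda h}D\Big)f_i+he_{i,u}\Big)
+\sum_{[i\ne u]}\Big(\frac D4f_i-he_{i,u}\Big)+\theta g_0 .
\]
The sums run over the literals of the clause, and $\theta\ge0$ is chosen so
that $\|x\|^2=Q^2-D^2/2$. This is possible because
$4(D^2/16+h^2)<0.44<Q^2-D^2/2$. A direct calculation gives
\begin{equation}\label{eq: dist}
\|x-y_i\|^2=
\begin{cases}
Q^2+2\lambda h&\text{if $i$ occurs in a literal }[i=u],\\
Q^2&\text{if $i$ occurs in a literal }[i\ne u],\\
Q^2+D^2/2&\text{if $i$ does not occur in the clause.}
\end{cases}
\end{equation}

For (i), place the $i$-th center at $y_i+\lambda e_{i,u}$ if $i$ has label
$u$, and at $y_i$ if it has no label. This center is within distance $1$ of
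the anchors of $i$. By (\ref{eq: dist}), it is also within distance $1$ of
the point of every clause in which the literal on $i$ is true.

For (ii), consider first the anchors $y_i\pm Qg_i$. Two of them with
different indices $i$ are at squared distance $2D^2+2Q^2>4\beta^2$. So there
is exactly one ball for each $i$, and it contains both $y_i+Qg_i$ and
$y_i-Qg_i$. Its center $y_i+w_i$ therefore satisfies
\[
\|w_i\|^2\le\beta^2-Q^2=1.1\lambda^2 .
\]
In particular, this ball lies within distance $1.03$ of $y_i$.

Every anchor of another variable is at distance at least $D$ from $y_i$.
Hence each ball must contain all anchors of its own variable. It follows
that $|\ip{w_i}{b}|\le1.1\lambda^2/(2Q)\le0.6\lambda^2$ for every basis
vector $b$ other than the vectors $e_{i,u}$.

Give $i$ the label $u$ if $\ip{w_i}{e_{i,u}}>3\lambda/4$. There is at most
one such $u$, since $2(3/4)^2>1.1$. Let the point $x$ of a clause lie in the
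$i$-th ball. By (\ref{eq: dist}), $i$ occurs in the clause, say with the
label $u$. Moreover,
\[
\ip{x-y_i}{w_i}\ge\tfrac12\big(\|x-y_i\|^2-\beta^2\big).
\]
Besides the coordinate $e_{i,u}$, the vector $x-y_i$ has at most eight
nonzero coordinates, and its norm is below $1.004$. These coordinates
contribute at most $\sqrt8\cdot1.004\cdot0.6\lambda^2<1.71\lambda^2$ to the
inner product. For a literal $[i=u]$ we obtain
\[
h\ip{w_i}{e_{i,u}}\ge\lambda h-0.55\lambda^2-1.71\lambda^2,
\]
so $\ip{w_i}{e_{i,u}}\ge\lambda-11.3\lambda^2>3\lambda/4$. For a literal
$[i\ne u]$, the same calculation gives
$\ip{w_i}{e_{i,u}}\le11.3\lambda^2<3\lambda/4$. In both cases the literal is
true. \qed
\end{proof}

The \emph{selection tree} of depth $m$ is the following clause system. It has
$2m$ variables $(j,b)$, where $1\le j\le m$ and $b\in\{0,1\}$. The labels of
$(j,b)$ are the binary strings of length $j$ that end in $b$. Let
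$V(\sigma)$ be the variable that has the label $\sigma$ in its label set. The
clauses are $[V(0)=0]\vee[V(1)=1]$ and, for $1\le|\sigma|<m$,
\[
[V(\sigma)\ne\sigma]\ \vee\ [V(\sigma0)=\sigma0]\ \vee\ [V(\sigma1)=\sigma1].
\]
Every satisfying assignment \emph{selects} at least one $\sigma\in\{0,1\}^m$,
in the sense that $V(\sigma)=\sigma$. Conversely, for each
$\sigma\in\{0,1\}^m$, assigning exactly the nonempty prefixes of $\sigma$ as
labels satisfies the system and selects only $\sigma$.

\begin{theorem}\label{theo: subset}
Let $m\ge1$ and $s\ge0$ be integers, and let $\ell=2m(s+1)$. There is a
finite set $P$ in a Euclidean space such that every subset with fewer than
$2^m$ points can be covered by $\ell$ unit balls, while $P$ cannot be covered
by $\ell+s$ balls of radius $1+10^{-5}$.
\end{theorem}
\begin{proof}
Add to the selection tree the $2^m$ clauses $[V(\sigma)\ne\sigma]$,
$\sigma\in\{0,1\}^m$. The resulting system is unsatisfiable, but it becomes
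satisfiable if any one of the added clauses is removed. Let $P$ consist of
$s+1$ widely separated copies of the set given by Lemma~\ref{lem: encode}.
Each copy needs at least $2m+1$ balls of radius $\beta$, so $P$ needs more
than $\ell+s$. A subset with fewer than $2^m$ points misses the point of an
added clause in every copy. Hence $2m$ unit balls per copy cover it. \qed
\end{proof}

Thus, for a loss of $1+10^{-5}$, subsets need $2^{\ell/2}$ points when no
centers are added. Subsets of polynomial size need $\Omega(\ell/\log\ell)$
additional centers.

\begin{theorem}\label{theo: compress}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic
polynomial-time algorithm maps Euclidean $\ell$-center instances to strings
of length $\mathrm{poly}(\ell)$ that distinguish between optimal radius at
most $1$ and optimal radius above $1+10^{-5}$.
\end{theorem}
\begin{proof}
Take 3-CNF formulas $\varphi_\sigma$, $\sigma\in\{0,1\}^m$, of size at most
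$p$, repeating a formula if their number is not a power of two. We may assume
that they share $p$ Boolean variables and that no clause repeats a variable.
Represent each Boolean variable by a variable with a single label.

Form a clause system from the selection tree and the clauses
$[V(\sigma)\neq\sigma]\vee\kappa$, where $\kappa$ ranges over the clauses of
$\varphi_\sigma$. It has $\ell=2m+p$ variables. It is satisfiable if and only
if some $\varphi_\sigma$ is. Apply Lemma~\ref{lem: encode}. The slack between
$\beta$ and $1+10^{-5}$ allows us to round the coordinates to rationals and
rescale. A compression as in the statement would now contradict
Fact~\ref{fact: or}. \qed
\end{proof}

This also limits dimension reduction. An instance in dimension
$O(\log\ell)$ can be rounded, within any fixed factor $1+\epsilon$, to
$\mathrm{poly}(\ell)$ grid points and $\mathrm{poly}(\ell)$ candidate
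centers \cite{AP02}. For a given radius, their incidence matrix is a string
of length $\mathrm{poly}(\ell)$. So, under the same assumption, no
deterministic polynomial-time reduction to $\ell$-center clustering in
dimension $O(\log\ell)$ preserves the optimal radius within every fixed
factor $1+\epsilon$.

\section{Final remarks}

Our results concern the size and the dimension of an instance. They do not
improve the ratio $2$ achievable in polynomial time with $\ell$ centers. With
no additional centers, the best loss attainable by subsets of polynomial size
lies between $1+10^{-5}$ and $2/\sqrt e$, and we leave its value open. We
have not tried to optimize the exponent $C$, which is far too large for
practical use.

Two related problems studied in \cite{KLP25} behave differently. In the
Hamming space, the set $\{0,1\}^d$ has $1$-center radius $d$. By Hoeffding's
inequality, every subset with fewer than $e^{2\epsilon^2d}$ points has radius
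at most $(1/2+\epsilon)d$. So, without additional centers, no subset of size
bounded in terms of $\ell$ achieves a fixed loss below $2$ there. Euclidean
minimum-diameter clustering is NP-hard to approximate within $1.304$ already
for three clusters \cite{FKKPZ25}. Hence Theorem~\ref{theo: kernel}(a) has no
analogue for that problem unless $\mathrm{P}=\mathrm{NP}$.

\end{document}
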